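# Specification Tests for Time Series That Adapt to an Unknown Mixing Rate

Claude

*Autonomous unpublished manuscript*

We determine the cost of not knowing the strength of dependence when a parametric time series regression on $d$ variables is tested. The size must be controlled over stationary series with strong mixing coefficients $O(t^{-a_0})$, where $a_0>1$. The alternative has an unknown mixing exponent $a\ge a_0$, and its density-weighted departure from the model has an unknown smoothness $s\in[2d/3,\bar s]$. The errors have exponential tails and need not be martingale differences. A single test attains an explicit separation exponent for every $(s,a)$, and for the null hypothesis $m=0$ no test has a better one. Adaptation to $a$ leaves the exponent unchanged at all $s\ge d$ if and only if $a_0\ge 2/\sqrt3$. Below this value, every valid test loses a power of $n$ at some smoothness, even when the data are independent.

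## 1. INTRODUCTION

Let $\{(X_t,Y_t)\}$ be a strictly stationary series with $X_t\in\mathbb R^d$ and

$$Y_t=m(X_t)+\epsilon_t,\qquad E(\epsilon_t\mid X_t)=0,\qquad t=1,\dots,n. \tag{1.1}$$

The errors may be heteroscedastic and serially correlated. For a parametric family $\mathcal M=\{m_\theta:\theta\in\Theta\}$ we test

$$H_0:\ m\in\mathcal M\qquad\text{against}\qquad H_1:\ \inf_\theta\|m-m_\theta\|\ge\rho_n, \tag{1.2}$$

where functions are restricted to $[0,1]^d$ and $\|\cdot\|$ is the $L^2$ norm.

For independent data, Horowitz and Spokoiny (2001) detect alternatives of unknown smoothness $s$ at the rate $(\sqrt{\log\log n}/n)^{2s/(4s+d)}$. This is the optimal adaptive rate of Spokoiny (1996); see also Guerre and Lavergne (2005). Chen and Gao (2007) give an empirical likelihood version for geometrically $\alpha$-mixing series with martingale difference errors. Guay and Guerre (2006) obtain a rate-optimal test for dynamic regressions, and Duchemin, De Castro and Lacour (2021) treat the invariant density of a Markov chain. These papers assume enough about the dependence to recover the behavior of independent data. Slow mixing has been studied mainly in estimation, by Viennet (1997), Rio (2017) and Deb and Mukherjee (2024), among others.

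The mixing rate is no better known in practice than the smoothness. We therefore ask for a test that keeps its size whenever $\alpha(t)=O(t^{-a_0})$ and is as powerful as possible at the true exponent $a\ge a_0$. We find the optimal separation exponent for all $a\ge a_0>1$ and $s\ge 2d/3$. When $s\ge d$ the rate is, up to a factor $n^{o(1)}$,

$$\max\Big\{n^{-\frac{2s}{4s+d}},\ \ n^{-\frac{2s+d}{4s+2d+2d/a}},\ \ n^{-\frac{a_0}{1+a_0}\cdot\frac{2s+d}{2s+2d}}\Big\}. \tag{1.3}$$

The first term is classical. The second is the cost of the dependence that is present. The third is the cost of dependence that is absent but cannot be ruled out. Two further regimes appear when $s<d$.

We need no martingale structure, joint densities or absolute regularity. In other respects our conditions are more restrictive than those of Chen and Gao. We assume exponential tails, and we impose smoothness on $(m-m_\theta)f$, where $f$ is the unknown design density. Our lower limit $s\ge 2d/3$ includes their range $s\ge\max(2,d/4)$ only when $d\le3$.

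Several devices are borrowed. Learning a direction on one subsample and testing it on another is the principle of cross U-statistics (Kim and Ramdas, 2024), and we combine it with a median of means. Deleting a few coordinates to control an operator norm is in the spirit of Le, Levina and Vershynin (2017). The lower bounds use random signs (Ingster and Suslina, 2003), unseen mass (Bahadur and Savage, 1956) and heavy decoy cells (Chan et al., 2014). They also use moment matching, as in tolerant testing (Canonne et al., 2022).

Section 2 constructs the test, Section 3 states the results, and Section 4 evaluates the rates in two cases. Assumptions and proofs are in the appendix.

## 2. DEPENDENCE-ADAPTIVE TEST

The inputs are $a_0>1$ and an upper bound $\bar s$ for the smoothness. If $a_0>2$, replace it by 2. Put $\Lambda=\log n$, let $R$ be the smallest odd integer above $4\log\Lambda$, and let $\psi_M(y)=\max\{-M,\min(y,M)\}$. Round an estimator $\hat\theta$ to the nearest point $\tilde\theta$ of a fixed maximal $n^{-1/2}$-separated subset of $\Theta$.

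Let $\mathcal V_l$ consist of the functions that are polynomials of degree less than $\bar s$ on each of the $K=2^{ld}$ dyadic cells of side $2^{-l}$. Extend an orthonormal basis of $\mathcal V_0$ to one of $\mathcal V_1$. For an element $\varphi$ of this basis, let $\varphi_j$ be its copy on cell $j$, without renormalization. Set $\nu=n/K$ and

$$\xi_t=\psi_{\Lambda^2}\{Y_t-m_{\tilde\theta}(X_t)\}\,\big(\varphi_1(X_t),\dots,\varphi_K(X_t)\big)^\top . \tag{2.1}$$

This vector has at most one nonzero coordinate.

Let $N$ and $n_1$ be the largest powers of two not exceeding $n/7$ and $N/(2R)$, respectively. Let $L$ and $L_0$ be the smallest powers of two not below $n^{1/2}$ and $n^{1/(1+a_0)}$. Take four successive segments $I_1,\dots,I_4$ of length $N$, separated by gaps of length $N$.

To form the *$\ell$-contrasts* of a time interval, cut it into groups of length $4\ell$. In each group, subtract the sum of the $\xi_t$ over the third quarter from their sum over the first quarter. For a set $W$ of cells, a subscript $W$ sets all other coordinates, rows and columns to zero.

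Given tuning values $\ell,H,k,M$, proceed as follows.

1. **Screening.** Cut $I_1$ into runs of length $L$ and keep alternate runs. For the $i$th run kept, let $A_i=\sum BB^\top$, the sum being over its $\ell$-contrasts $B$. Put $\hat\Sigma=\sum_iA_i1\{\|A_i\|_F\le H\}$. Among the sets $W$ that omit fewer than $k$ cells and satisfy $\|\hat\Sigma_W\|_{op}\le H\Lambda^2$, choose one minimizing $\|\hat\Sigma_W\|_F$. If there is none, take $W=\emptyset$.

2. **Direction.** Put $S=\sum_{t\in I_2}\xi_t$ and $g=\psi_M(S)_W$, with $\psi_M$ applied to each coordinate.

3. **Studentization.** Put $\hat\Gamma=\sum ZZ^\top$, the sum being over the $L_0$-contrasts $Z$ of $I_3$. With $\delta=n^{-a_0/2}L_0^2$ and a sufficiently large absolute constant $c_0$, let
$$\hat V=g^\top\hat\Gamma g+\nu\|g\|^2+\Lambda^{c_0}\big(L_0^2\|g\|_\infty^2+\delta\|g\|^2\big). \tag{2.2}$$

4. **Evaluation.** Let $S^{(1)},\dots,S^{(R)}$ be the sums of the $\xi_t$ over $R$ blocks in $I_4$, with lengths and gaps equal to $n_1$. Put $T=(N/n_1)\operatorname{median}_i\langle g,S^{(i)}\rangle$.

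The adaptive statistic is

$$\mathcal T_n=\max\ T/\hat V^{1/2}\qquad(0/0=0). \tag{2.3}$$

The maximum is over all $\varphi$, all $K\le n$, and all powers of two $\ell,H,k,M\in[1,n^3]$ with $4\ell\le L$. We reject $H_0$ when $\mathcal T_n>100\sqrt R$.

The term $g^\top\hat\Gamma g$ measures the dependence that is visible in the sample. The term $L_0^2\|g\|_\infty^2$ allows for episodes of dependence that are too rare to have been observed.

## 3. MAIN RESULTS

Let $\mathcal P(a)$ be the class of laws in Assumption A.1. Its members have $\alpha(t)\le C_0t^{-a}$, a design density bounded above and below, and exponential tails. Assumption A.2 supplies a value $\theta_P$ for which $\hat\theta$ is $\sqrt n$-consistent. The null class $\mathcal N(a_0)$ consists of the laws in $\mathcal P(a_0)$ that satisfy Assumption A.2 with $m=m_{\theta_P}$.

**Theorem 3.1.** *If $a_0>1$, then $\sup_{P\in\mathcal N(a_0)}P(\mathcal T_n>100\sqrt R)\to0$.*

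To describe the power, let $\|\cdot\|_{H,s}$ be the usual Hölder norm of order $s$ on $[0,1]^d$. The class $\mathcal A(s,a,\rho)$ consists of the laws in $\mathcal P(a)$ that satisfy Assumption A.2 and

$$\|(m-m_{\theta_P})f\|_{H,s}\le C_0,\qquad \inf_\theta\|m-m_\theta\|\ge\rho .$$

Write $u=1/a$, $u_0=1/a_0$, $\kappa=d/s$ and $q=\kappa/(2+\kappa)$. Define $D=D(s,a,a_0)=\max_{i\le5}D_i$, where

$$\begin{gathered}D_1=2+\frac\kappa2,\qquad D_2=2+2qu,\qquad D_3=1+u+\frac{2\kappa}3,\\ D_4=(1+u_0)(1+q),\qquad D_5=\frac{1+u_0}{2+u_0}\,(2+\kappa+u).\end{gathered} \tag{3.1}$$

**Theorem 3.2.** *Let $a\ge a_0>1$ and $2d/3\le s\le\bar s$.*

*(i) For some constant $c_1$, the power of the test tends to one uniformly over $\mathcal A(s,a,n^{-1/D}\log^{c_1}n)$.*

*(ii) Suppose that $D_1>\max(D_2,\dots,D_5)$. For each $\varepsilon>0$ there is a constant $C_*$ such that, for large $n$, the power is at least $1-\varepsilon$ throughout*
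$$\mathcal A\big(s,a,C_*(\sqrt{\log\log n}/n)^{2s/(4s+d)}\big).$$

The exponent cannot be improved, even by a test designed for one pair $(s,a)$.

**Theorem 3.3.** *Let $\mathcal M=\{0\}$, $a\ge a_0>1$, $s\ge2d/3$ and $\eta>0$. Then, with the infimum taken over all tests $\phi$,*
$$\inf_\phi\Big\{\sup_{\mathcal N(a_0)}E\phi+\sup_{\mathcal A(s,a,n^{-1/D-\eta})}E(1-\phi)\Big\}\to1 .$$
*This remains true if the classes are defined through $\beta$-mixing coefficients. With $\max(D_1,D_4)$ in place of $D$, it remains true if the alternatives are required to be independent sequences.*

The exponent for a known mixing rate is thus $1/D(s,a,a)$. We call adaptation *free at $s$* if $D(s,a,a_0)=D(s,a,a)$ for every $a\ge a_0$.

**Corollary 3.4.** *Let $a\ge a_0>1$ and $s\ge2d/3$.*

*(i) We have $D(s,a,a)=\max(D_1,D_2,D_3)$. This equals $D_1$ if and only if $a\ge\max\{4s/(2s+d),\,6s/(6s-d)\}$.*

*(ii) For $s\ge d$, the rate $n^{-1/D}$ equals (1.3), and adaptation is free at $s$ if and only if*
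$$a_0\ge\frac{4s(s+d)}{4s^2+2sd+d^2}. \tag{3.2}$$
*It is free at all $s\ge d$ if and only if $a_0\ge2/\sqrt3$.*

*(iii) If $a_0>2/\sqrt3$ and $a\ge2$, Theorem 3.2(ii) applies at every $s\in[2d/3,\bar s]$. If $a_0<2/\sqrt3$, then $D_4>D_1$ at $s=(1+\sqrt3)d/2$. In that case no test of $m=0$ that is valid over $\mathcal N(a_0)$ attains the classical exponent, even against independent alternatives.*

## 4. NUMERICAL ILLUSTRATION

Table 1 evaluates (3.1) for $s=2$ and shows that each of the five terms can determine the rate.

**TABLE 1.** The exponent $1/D$ and the term that determines it

| $d$ | $a$ | $a$ known ($a_0=a$) | $a$ unknown ($a_0=10/9$) |
|---|---|---|---|
| 1 | 10/9 | 0.424 ($D_2$) | 0.424 ($D_2$) |
| 1 | 5/4 | 0.431 ($D_2$) | 0.431 ($D_2$) |
| 1 | $\ge2$ | 0.444 ($D_1$) | 0.439 ($D_4$) |
| 3 | 10/9 | 0.345 ($D_3$) | 0.345 ($D_3$) |
| 3 | 5/4 | 0.357 ($D_3$) | 0.355 ($D_5$) |
| 3 | $\ge2$ | 0.364 ($D_1$) | 0.364 ($D_1$) |

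The test serves to show that these rates are attainable. Its constants are conservative and its screening step is a combinatorial search, so we make no claim about its finite sample performance. The cases $s<2d/3$ and $a_0\le1$ are not treated, and neither are the exact subpolynomial factors.

## APPENDIX

### A.1. Assumptions

Fix $C_0\ge2$.

**Assumption A.1.** The process $(X_t,Y_t)$ is strictly stationary, with strong mixing coefficients $\alpha(t)\le C_0t^{-a}$. On $[0,1]^d$, $X_t$ has a density $f$ with $C_0^{-1}\le f\le C_0$, and $E\{\exp(|Y_t|/C_0)\mid X_t=x\}\le C_0$.

**Assumption A.2.** The set $\Theta$ lies in a fixed Euclidean space. On $[0,1]^d$ we have $|m_\theta|\le C_0$ and $|m_\theta-m_{\theta'}|\le C_0|\theta-\theta'|$. There is a $\theta_P\in\Theta$ with $P(\sqrt n|\hat\theta-\theta_P|>z)\le\varpi(z)$, where $\varpi$ is a fixed function tending to zero at infinity.

Assumption A.2 holds trivially when $\mathcal M=\{0\}$.

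### A.2. Technical Lemmas

In Lemmas A.1–A.7, $\tilde\theta$ is nonrandom, $K\le n$, $P\in\mathcal P(a)$ with $1<a_0\le a\le2$, and $n$ is large. Put
$$\mu=ES,\qquad V_h=\operatorname{Cov}(\xi_1+\dots+\xi_h),\qquad \Gamma=E\hat\Gamma,\qquad \Sigma=E\hat\Sigma .$$
We write $x\lesssim y$ for $x\le Cy$, and $x\lessapprox y$ for $x\le C\Lambda^Cy$. "With high probability" means with probability $1-O(\Lambda^{-6})$. All bounds, including $O_P$ bounds, are uniform in $P$.

We use the inequality of Dehling and Philipp (1982, Lemma 2.2). If bounded Hilbert-valued variables $U,U'$ are measurable with respect to $\sigma$-fields with mixing coefficient $\alpha$, then

$$|E\langle U,U'\rangle-\langle EU,EU'\rangle|\le C\alpha\,\sup\|U\|\,\sup\|U'\|, \tag{A.1}$$

where $C$ is absolute.

**Lemma A.1.** *Let $U_1,\dots,U_r$ be identically distributed and Hilbert-valued, with $\|U_i\|\le z$. Suppose that they are functions of successive time blocks with gaps of at least $\ell$. Let $E_{i-1}$ denote expectation given the data up to the end of block $i-1$, with $E_0=E$. Then*

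*(i) $E\|\sum(U_i-EU_i)\|^2\le rE\|U_1-EU_1\|^2+Cr\ell^{-a}z^2$;*

*(ii) $E\|\sum(E_{i-1}U_i-EU_i)\|^2\le Cr\ell^{-a}z^2$.*

*If $B$ is an $\ell$-contrast, $h$ is a multiple of $\ell$, and $v\in\mathbb R^K$, then*

*(iii) $EBB^\top\preceq4V_\ell$ and $v^\top V_hv\le(h/\ell)\{E\langle v,B\rangle^2+C\Lambda^4\ell^{2-a}\|v\|_\infty^2\}$;*

*(iv) $E\|B\|^4\lessapprox\ell^{4-a}$.*

**Proof.** Part (i) follows by summing (A.1). For (ii), put $\bar U_i=E_{i-1}U_i-EU_i$. For $i\le i'$,
$$E\langle\bar U_i,\bar U_{i'}\rangle=E\langle\bar U_i,U_{i'}\rangle\lesssim z^2\{(i'-i+1)\ell\}^{-a},$$
and we sum again.

The first assertion of (iii) is immediate. For the second, apply (i) separately to the odd and the even blocks of length $\ell$. Then use
$$E\langle v,B\rangle^2\ge2v^\top V_\ell v-C\Lambda^4\ell^{2-a}\|v\|^2_\infty,$$
which follows from (A.1).

For (iv), let $v$ have independent random signs, so that $\|B\|^4\le E_v\langle v,B\rangle^4$ and $|\langle v,\xi_t\rangle|\lesssim\Lambda^2$. A centered sum of $\ell$ consecutive bounded real terms with summable mixing coefficients has fourth moment $O\{\ell^2+\ell\sum_{t\le\ell}t^2\alpha(t)\}$ (Rio, 2017, Theorem 2.1). This is $O(\ell^{4-a})$. ∎

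The next lemma takes the place of coupling.

**Lemma A.2.** *Let $\mathcal F$ be generated by the data up to time $t$. Let the vector $U$ depend on the data after time $t+n/\Lambda$, with $E\|U\|^2\le z$. Let $Q\succeq0$ be $\mathcal F$-measurable, and put*
$$\bar U=U1\{\|U\|^2\le\Lambda^7z\},\qquad \Psi=\operatorname{tr}(Q\,EUU^\top)+\Lambda^{16}n^{-a}z\|Q\|_F .$$
*Then $P(\bar U\ne U)\le\Lambda^{-7}$, and $E(\bar U^\top Q\bar U\mid\mathcal F)\le\Psi$ outside an event in $\mathcal F$ of probability $O(\Lambda^{-7})$. In particular, $P(U^\top QU>x\Psi)\le x^{-1}+O(\Lambda^{-7})$.*

**Proof.** Let $G=E(\bar U\bar U^\top\mid\mathcal F)-E\bar U\bar U^\top$. Applying (A.1) to $G/\|G\|_F$ and $\bar U\bar U^\top$ gives $E\|G\|_F\lesssim\Lambda^9n^{-a}z$. Also $E\bar U\bar U^\top\preceq EUU^\top$. The claims now follow from Markov's inequality. ∎

The following bound is a strong mixing analogue of the variance inequality of Viennet (1997).

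**Lemma A.3.** *For any bounded number of lengths $h$, there are numbers $b_j\ge1$, whose $i$th largest is $O\{(K/i)^u\}$, such that $V_h\preceq C(h/K)\operatorname{diag}(b)$. In particular, $\operatorname{tr}V_h\lesssim h$.*

**Proof.** Let $Z^\downarrow$ be the decreasing rearrangement of $|Z|$, and put
$$\|Z\|_*=\int_0^\infty P(|Z|>t)^{1-u}dt=(1-u)\int_0^1x^{-u}Z^\downarrow(x)\,dx .$$
This is a norm, because the weight $x^{-u}$ is decreasing. Rio's inequality $|\operatorname{Cov}(Z_1,Z_2)|\le2\int_0^{2\alpha}Z_1^\downarrow Z_2^\downarrow$ (Rio, 2017, Theorem 1.1) gives $v^\top V_hv\lesssim h\|\langle v,\xi_1\rangle^2\|_*$.

For $Q\succeq0$, take $v\sim N(0,Q)$ and write $v_j=Q_{jj}^{1/2}G_j$ with $G_j$ standard normal. Since $\xi_1$ has at most one nonzero coordinate,
$$\langle v,\xi_1\rangle^2=\int_0^\infty\sum_{j:Q_{jj}>t}G_j^2\xi_{1j}^2\,dt .$$
For any set $I$ of cells, Jensen's inequality and Assumption A.1 give $E_G\|\sum_{j\in I}G_j^2\xi_{1j}^2\|_*\lesssim(|I|/K)^{1-u}$. Hence
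$$\operatorname{tr}(QV_h)\lesssim h\int_0^\infty\Big(\frac{\#\{j:Q_{jj}>t\}}K\Big)^{1-u}dt\le\frac hK\max_{b\in\mathcal B}\sum_jb_jQ_{jj},$$
where $\mathcal B$ is the convex hull of the permutations of $((K/i)^u)_{i\le K}$.

The minimax theorem on $\{Q\succeq0:\operatorname{tr}Q=1\}\times\mathcal B$ gives one $b\in\mathcal B$ that works for all $Q$. Its $i$th largest entry is at most $i^{-1}\sum_{j\le i}(K/j)^u\lesssim(K/i)^u$. For several lengths, add the corresponding vectors. ∎

**Lemma A.4.** *Let $P\in\mathcal P(a_0)$, and let $V^\circ$ be (2.2) with $\Gamma$ in place of $\hat\Gamma$. For each choice of the tuning values, with high probability,*
$$|T-\langle g,\mu\rangle|\le98(R\hat V)^{1/2}\qquad\text{and}\qquad\hat V\le2V^\circ .$$

**Proof.** We use the preceding lemmas with $a=a_0$. All powers of $\Lambda$ in this proof are absolute. Put $U=\hat\Gamma-\Gamma$ and $w(v)=L_0^2\|v\|^2_\infty$. Since $n\le L_0^{1+a_0}$, parts (i) and (iv) of Lemma A.1 give
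$$E\|U\|_F^2\lessapprox L_0^4,\qquad E(v^\top Uv)^2\lessapprox w(v)\,v^\top\Gamma v+w(v)^2$$
for fixed $v$.

Regard $U$ as a vector, and apply Lemma A.2 with $x=\Lambda^6$ to the quadratic form $U\mapsto(g^\top Ug)^2$. This form has Frobenius norm $\|g\|^4$. With high probability,
$$(g^\top Ug)^2\lessapprox w(g)\,g^\top\Gamma g+w(g)^2+\delta^2\|g\|^4 .$$
For large $c_0$ this implies
$$|g^\top Ug|\le\tfrac12g^\top\Gamma g+\Lambda^{c_0}\{w(g)+\delta\|g\|^2\}.$$
Hence $\hat V\le2V^\circ$ and $g^\top\Gamma g\le2\hat V$. By Lemma A.1(iii),
$$g^\top V_{n_1}g\le(4n_1/N)\,g^\top\Gamma g+C\Lambda^4w(g)\le5\hat V/R .$$

Next apply Lemma A.2 to $U_i=S^{(i)}-ES^{(i)}$, with $Q=gg^\top$ and $z=Cn$. The conditioning is on the data up to the end of the previous block, or of $I_3$ when $i=1$. The additional term in $\Psi$ is at most $\|g\|^2/R\le\hat V/R$.

Outside exceptional events determined by the past, each event
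$$|\langle g,\bar U_i\rangle|>10(6\hat V/R)^{1/2}$$
therefore has conditional probability at most $1/100$. Apart from the exceptional events, the probability that half of them occur is at most $2^R100^{-R/2}\le\Lambda^{-6}$. Finally, $N/n_1\le4R$ and $40\sqrt6<98$. ∎

From now on, $\ell$ is a power of two and $J=n\ell^{1-a}$.

**Lemma A.5.** *Let $2\ell\le N$ and $\sigma_j^2=(N/\ell)(V_\ell)_{jj}$. With high probability there are $z_j\ge0$ with $\sum_jz_j\lessapprox J$ such that $(S_j-\mu_j)^2\lessapprox\sigma_j^2+\ell^2+z_j$ for all $j$.*

**Proof.** Treat the odd and the even blocks of length $\ell$ separately. Let $U_i$ be the centered block sums, and put
$$y_j=\sum_iE_{i-1}U_{ij},\qquad y_j'=\sum_i(E_{i-1}U_{ij}^2-EU_{ij}^2).$$
Lemma A.1(ii) gives $E\|y\|^2\lessapprox J$ and $E\|y'\|^2\lessapprox J\ell^2$. Take $z_j=y_j^2+y_j'^2/\ell^2$.

The martingale $\sum_iU_{ij}-y_j$ has increments $O(\Lambda^2\ell)$. Its predictable variation is at most $\sigma_j^2+|y_j'|\le\sigma_j^2+\ell^2+z_j$. For a martingale with increments bounded by $c$, Freedman (1975) bounds the probability of a deviation $x$ with predictable variation at most $w$ by $2\exp\{-x^2/(2w+2cx)\}$. A union bound over $j$ and over dyadic $w\ge\ell^2$ finishes the proof. ∎

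For $1\le k\le K$, put
$$\tau=\nu(K/k)^u,\qquad\Omega=\tau+\ell^2,\qquad\Phi^2=k\tau^2\log(eK/k).$$
Note that $\Phi^2\ge n\nu$, because $u\ge1/2$.

**Lemma A.6.** *Suppose that $L\lessapprox\ell^{1+a}\le n$, and let $H\asymp\Lambda^c\Omega$ for a large constant $c$.*

*(i) For all $v$ and all multiples $h$ of $\ell$,*
$$(n/h)\,v^\top V_hv\lesssim v^\top\Sigma v+\Lambda^4J\|v\|^2_\infty .$$

*(ii) With high probability, $W$ omits fewer than $k$ cells, and*
$$\|\Sigma_W\|_{op}\lessapprox\Omega,\qquad \|\Sigma_W\|_F^2\lesssim\Phi^2+\Lambda^C\Omega(J+\Omega).$$

**Proof.** Lemma A.3 and the bound $(V_\ell)_{jj}\lesssim\ell^2/K$ give
$$\|V_\ell\|_F^2\lesssim(\ell/K)^2\sum_jb_j\min(b_j,\ell)\le(\ell/K)^2\ell^{2-a}\sum_jb_j^a\lessapprox\ell^{4-a}/K .$$
Since $L\ell\lesssim n$, Lemma A.1 then yields
$$E\|A_1\|_F^2\lessapprox L\ell^{3-a}+L^2\ell^{2-a}/K\lesssim L\ell^{1-a}\Omega\lessapprox\Omega^2 . \tag{A.2}$$
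Choose $c$ so that $E\|A_1\|^2_F\le H^2/36$ and every contrast has $\|B\|^2\le H/3$.

(i) Fix a contrast $B$ in the first run. Write $A_1=A^-+BB^\top+A^+$, where $A^-$ and $A^+$ collect the earlier and the later contrasts. The event $\|A_1\|_F>H$ implies one of the two events $\|A^\pm\|_F>H/3$. Each has probability at most $1/4$, because $0\preceq A^\pm\preceq A_1$, and each is separated from $B$ by a gap $\ell$. By (A.1),
$$E\big[\langle v,B\rangle^21\{\|A_1\|_F\le H\}\big]\ge\tfrac12E\langle v,B\rangle^2-C\Lambda^4\ell^{2-a}\|v\|_\infty^2 .$$
Sum over the contrasts and use Lemma A.1(iii).

(ii) Let $\bar A_i=A_i1\{\|A_i\|_F\le H\}$ and $\tilde\Sigma=\sum E_{i-1}\bar A_i$. By Lemma A.1 and (A.2), with high probability,
$$\|\tilde\Sigma-\Sigma\|_F\le H,\qquad\|\hat\Sigma-\Sigma\|_F^2\lessapprox\Omega(J+\Omega).$$

For adapted symmetric matrices $G_i$, the process $\operatorname{tr}\exp\sum_i(G_i-\log E_{i-1}e^{G_i})$ is a supermartingale (Tropp, 2011). Take $G_i=\pm\bar A_i/H$, for which
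$$\log E_{i-1}e^{G_i}\preceq(e^{\pm1}-1)E_{i-1}\bar A_i/H .$$
Markov's inequality gives, with high probability,
$$\hat\Sigma\preceq2\Sigma+CH\Lambda I,\qquad\Sigma\preceq2\hat\Sigma+CH\Lambda I. \tag{A.3}$$

We have $\Sigma\preceq C\nu\operatorname{diag}(b)$. Let $W_0$ omit the $k-1$ cells with the largest $b_j$. Then $\|\Sigma_{W_0}\|_{op}\lesssim\tau$ and $\|\Sigma_{W_0}\|_F\lesssim\Phi$. By the first part of (A.3), $W_0$ is admissible in Step 1. Therefore
$$\|\Sigma_W\|_F\le\|\Sigma_{W_0}\|_F+2\|\hat\Sigma-\Sigma\|_F .$$
The second part of (A.3) bounds $\|\Sigma_W\|_{op}$. ∎

**Lemma A.7.** *In the setting of Lemma A.6, suppose that $\|\mu\|_\infty\le\bar\mu$. Let $M$ be the smallest power of two above $2\bar\mu+\Lambda^{c'}\Omega^{1/2}$, for a large constant $c'$. Put*
$$\Xi=(J+L_0^2)(\Omega+\bar\mu^2)+\Omega^2+n\delta+(\Omega+\delta)\|\mu\|^2 .$$
*Then $V^\circ=O_P(\Phi^2+\Lambda^C\Xi)$ and*
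$$\langle g,\mu\rangle\ge\|\mu\|^2-(k-1)\bar\mu^2-\bar\mu n\ell^{-a}-O_P(\Lambda^C\Xi^{1/2}).$$

**Proof.** Apply Lemma A.6(i) with $h=\ell$, letting $v$ have random signs on $\{j:\sigma_j^2>C\Sigma_{jj}\}$ and zeros elsewhere. This gives $\sum_j(\sigma_j^2-C\Sigma_{jj})_+\lessapprox J$. By Lemmas A.5 and A.6(ii), with high probability there are $z_j\ge0$ with $\sum z_j\le J$ such that
$$(S_j-\mu_j)^2\le\Lambda^C(\Omega+z_j)\qquad(j\in W).$$
The constant $C$ here does not depend on $c'$.

Take $c'$ large. If $j\in W$ and $|S_j|>M$, then $S_j^2/4\le S_j^2/8+\Lambda^Cz_j$. The clipped excess $e=S_W-g$ therefore satisfies
$$\|e\|^2\le8\Lambda^CJ,\qquad\|e\|_1\le8\Lambda^CJ/M\le n\ell^{-a}. \tag{A.4}$$

Taking $v\sim N(0,Q)$ in Lemma A.6(i) gives
$$\operatorname{tr}(QV_N)\lesssim\operatorname{tr}(Q\Sigma)+\Lambda^5J\max_jQ_{jj}.$$
Apply Lemma A.2 to $U=S-\mu$, first with $Q=\Sigma_W$ and then with $Q=\mu_W\mu_W^\top$. The additional term in $\Psi$ is at most $\|Q\|_F$. Hence
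$$U^\top\Sigma_WU=O_P(\Phi^2+\Lambda^C\Xi),\qquad\langle U,\mu_W\rangle^2=O_P(\Lambda^C\Xi).$$

Now $g=U_W+\mu_W-e$, and with (A.4) this proves the bound on $\langle g,\mu\rangle$. Since $\ell$ divides $L_0$, Lemmas A.1(iii) and A.6(i) give
$$g^\top\Gamma g\lesssim U^\top\Sigma_WU+\|\Sigma_W\|_{op}(\|\mu\|^2+\|e\|^2)+\Lambda^4JM^2 .$$
The other terms of $V^\circ$ are bounded using $\|g\|_\infty\le M$, $\|g\|^2=O_P(n+\|\mu\|^2)$ and $n\nu\le\Phi^2$. ∎

The lower bounds use the following processes. Divide $[0,1]^d$ into $K$ equal cubes and put $\lambda=K^{-1/\kappa}$. Let $\omega_j$ be the copy on cube $j$ of a fixed smooth nonzero bump with values in $[0,1]$. The bump is small enough that $\|\lambda\sum_jc_j\omega_j\|_{H,s}\le1$ whenever $|c_j|\le1$.

A *layer* consists of a length $\ell$ and masses $p_{j\pm}\ge0$. At each integer time, a Poisson$(p_{j\pm}/\ell)$ number of *episodes* with label $(j,\pm)$ begin. An episode lasts $\ell$ periods and carries one pair $(X,Y)$. Here $X$ is uniform on cube $j$, $Y\in\{-1,1\}$, and $E(Y\mid X)=\pm\omega_j(X)$.

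Superimpose finitely many layers, making all choices independently. If exactly one episode covers time $t$, its pair is observed. Otherwise we observe a new uniform $X_t$ and an independent random sign $Y_t$. Let $\bar p_{j\pm}$ be the masses summed over layers, and let $\bar p$ be their total.

**Lemma A.8.** *Let $a>1$. Suppose that $\bar p_{j+}+\bar p_{j-}\le1/K$ for all $j$. Suppose also that the sum of $\ell^a\sum_j(p_{j+}+p_{j-})$ over the layers with $\ell>1$ is at most $1/3$. Then the process is in $\mathcal P(a)$, it has $\beta(t)\le t^{-a}$, and*
$$mf=e^{-\bar p}K\sum_j(\bar p_{j+}-\bar p_{j-})\omega_j .$$
*The numbers of episodes that meet $\{1,\dots,n\}$, classified by layer and label, are independent Poisson variables with intensities $p_{j\pm}(n+\ell-1)/\ell$. Given these counts, the law of the sample does not depend on the masses.*

**Proof.** A given time is covered by exactly one episode, with label $(j,\pm)$, with probability $e^{-\bar p}\bar p_{j\pm}$. This gives the formula for $mf$ and the bounds $1/2\le f\le2$.

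Some episode covers both $0$ and $t$ with probability at most $t^{-a}/3$. Deleting these episodes makes the past up to $0$ independent of the future from $t$. Hence $\alpha(t)\le\beta(t)\le t^{-a}$. The last two claims follow from the construction. ∎

### A.3. Proofs of Theorems 3.1–3.3 and Corollary 3.4

With probability at least $1-\varpi(z)$, the value $\tilde\theta$ is one of a bounded number of grid points within $(z+1)/\sqrt n$ of $\theta_P$. By a union bound, it suffices to prove Theorems 3.1 and 3.2 with $\tilde\theta$ fixed at one such point. In that case

$$\mu_j=N\int(\gamma+\gamma')\varphi_j,\qquad\gamma=(m-m_{\theta_P})f,\qquad\sup|\gamma'|=O(n^{-1/2}), \tag{A.5}$$

where $\gamma'$ includes the negligible bias from the clipping in (2.1).

If $a\ge2$, then $D_2,D_3,D_5<D_1$. If $a_0\ge2$, then also $D_4<D_1$. Replacing exponents above 2 by 2 therefore changes neither $D$ nor the condition in Theorem 3.2(ii). In the first two proofs we may thus assume $a_0\le a\le2$.

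**Proof of Theorem 3.1.** Here $\gamma=0$, so $\|\mu\|^2\lesssim\nu$ and $\langle g,\mu\rangle\le(R\hat V)^{1/2}$. By Lemma A.4, each of the $O(\Lambda^5)$ ratios in (2.3) exceeds $100\sqrt R$ with probability $O(\Lambda^{-6})$. ∎

**Proof of Theorem 3.2.** Put $\rho=(\sqrt R/n)^{1/D}$ and suppose that $\|\gamma\|\ge A\rho$. Here $A$ is a large power of $\Lambda$ in case (i) and a large constant in case (ii). Let $\varepsilon_n=1$ in case (i). In case (ii), let $\varepsilon_n=n^{-\eta}$ for a sufficiently small $\eta>0$.

Choose levels $l_0<l_1$ with $2^{-l_0s}\asymp\rho^{1-q}$ and $2^{-l_1s}\asymp\rho$. The projection of $\gamma+\gamma'$ on $\mathcal V_{l_1}$ has norm at least $A\rho/2$. Decomposing it over levels, we find $\varphi$ and $K$ with $\|\mu\|^2\gtrsim A^2\mathcal E$ in one of two ways:

- (a) $\varphi\perp\mathcal V_0$, the level is $l=l_1-i\ge l_0$ with $i\ge1$, and $\mathcal E=n\nu\rho^2/i^2$;
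- (b) $\varphi\in\mathcal V_0$, the level is $l_0$, and $\mathcal E=n\nu\rho^2$.

We shall choose the tuning values so that

$$(\|\mu\|^2-\langle g,\mu\rangle)_++(RV^\circ)^{1/2}=O_P\big\{\Lambda^{C'}\mathcal E+\Lambda^C(\varepsilon_n\mathcal E)^{1/2}\|\mu\|\big\}, \tag{A.6}$$

with $C'=0$ in case (ii). Together with Lemma A.4, this proves the theorem.

We first bound $\delta$. In both (a) and (b), $\mathcal E\gtrapprox n^{2-(2+\kappa)/D}$. Put $w=1+a_0$. Since $D\ge D_4$ and $\kappa\le3/2$, we have $2(2+\kappa)/D\le4.9\,a_0/w$. Consequently,
$$n\delta/\mathcal E^2\lessapprox n^{2.4-w/2-2.9/w}\le n^{2.4-\sqrt{5.8}},$$
and the last exponent is negative. As $\delta\le n$, it follows that $n\delta\le\varepsilon_n\mathcal E^2$ and $\delta\le\varepsilon_n\mathcal E$.

*Case (a).* Put $\lambda=2^{-ls}$ and $p=\rho^2/(i\lambda)^2$. By (A.5) and the orthogonality of $\varphi$ to polynomials, we may take $\bar\mu\asymp\lambda\nu$. Let $k$ be the largest power of two not exceeding $\max\{1,\min(p,1)K\}$, and let $\ell\asymp(\lambda p)^{-u}$. Then
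$$(k-1)\bar\mu^2+\bar\mu n\ell^{-a}\lesssim\mathcal E .$$
Up to logarithms, $\ell^{1+a}$ lies between $\rho^{-(1+u)}$ and $\rho^{-(1+u)(1+q)}$. Since $(1+u)(1+q)<D_2\le D\le3\le2(1+u)$, Lemmas A.6 and A.7 apply.

Up to logarithms, each ratio in the following table is a monomial in $\rho$ and $\lambda$. It is therefore largest at an end of the range $\rho\lesssim\lambda\lesssim\rho^{1-q}$. The entries are its exponents as a power of $\rho$ at the two ends. We write $\Delta_j=D-D_j\ge0$ and $\Delta_4'=\Delta_4/(1+u_0)$.

| Ratio | $\lambda=\rho$ | $\lambda=\rho^{1-q}$ |
|---|---|---|
| $\Phi/\mathcal E$ | $\Delta_1$ | $\Delta_2$ |
| $\tau/\mathcal E$ | $D-2$ | $\Delta_2$ |
| $J\ell^2/\mathcal E^2$ | $3\Delta_3$ | $3\Delta_2+3(1-u)(1-q)$ |
| $L_0\bar\mu/\mathcal E$ | $\Delta_4'+q$ | $\Delta_4'$ |
| $L_0\ell/\mathcal E$ | $\Delta_5(2+u_0)/(1+u_0)$ | at least $2\Delta_4'$ |
| $L_0^2\tau/\mathcal E^2$ | $2\Delta_1+D(1-u_0)/(1+u_0)$ | $2\Delta_4'+\Delta_2$ |

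All entries are nonnegative. In case (ii), all entries below the first row are positive.

For the remaining terms of $\Xi$, note that $J\lesssim\lambda^{1-u}k\tau$ and $k\bar\mu^2\lessapprox\mathcal E$. Thus
$$J\tau\lesssim\lambda^{1-u}\Phi^2,\qquad J\bar\mu^2\lessapprox\tau\mathcal E,\qquad\ell^4\le J\ell^2 .$$
It follows that $\Xi\lessapprox\varepsilon_n\mathcal E\|\mu\|^2$ and $\Phi\lessapprox\mathcal E$.

In case (ii) we need a sharper bound on $\Phi$. There we have $n\rho^{2+\kappa/2}=\sqrt R$, $K\asymp\rho^{-\kappa}2^{-id}$ and $K/k\lesssim i^22^{2is}$. Hence
$$\sqrt R\,\Phi/\mathcal E\lesssim i^42^{-is(1+\kappa/2-2u)}\lesssim1,$$
because $D_2<D_1$ is equivalent to $2u<1+\kappa/2$. Lemma A.7 now gives (A.6).

*Case (b).* Take $k=1$ and the largest values of $H$ and $M$, so that $g=S$. Here $K\asymp\rho^{-2q}$ and $\tau=\nu K^u$. As in the last column of the table, $\tau+L_0^2\lessapprox\varepsilon_n\mathcal E$. Lemma A.3 gives
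$$E\,g^\top\Gamma g\lesssim\nu\sum_jb_j(\nu b_j+\mu_j^2)\lessapprox\tau^2+\tau\|\mu\|^2,\qquad\operatorname{Var}\langle g,\mu\rangle\lesssim\tau\|\mu\|^2 .$$
Lemma A.5 with $\ell=L_0$ gives $\|g\|^2_\infty\lessapprox\|\mu\|^2+\tau+L_0^2$ with high probability. Also $E\|g\|^2\lesssim n+\|\mu\|^2$ and $n\nu\le\tau^2$. These bounds imply (A.6). ∎

**Proof of Theorem 3.3.** To treat $D_i$, fix a small $\eta>0$ and let $n\asymp\rho^{-(D_i-\eta)}$. We construct null and alternative priors from Lemma A.8, with $\|m\|\asymp\rho$ under the alternative. Each prior gives probability $1-o(1)$ to its class. It then suffices to show that the total variation distance between the two laws of the episode counts tends to zero. Lengths are rounded up, and $\approx$ means equality of orders up to logarithms.

*The term $D_1$.* Take $\lambda\asymp\rho$ and one layer of length 1. In each cell the masses are $(1,1)/(2K)$ under the null. Under the alternative they are $(1\pm\lambda,1\mp\lambda)/(2K)$, with independent random signs. The $\chi^2$ divergence is $\cosh^K(\nu\lambda^2)-1$, which tends to zero because $K\nu^2\lambda^4\asymp(n\rho^{D_1})^2$.

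*The term $D_2$.* Take $K\asymp\rho^{-2q}$, so that $\lambda/\sqrt K\asymp\rho$. Use only the first cell and one layer of length $K^u/\Lambda$. The masses are $(1,1)/(2K)$ under the null and $(1+\lambda,1-\lambda)/(2K)$ under the alternative. The squared Hellinger distance is $\lessapprox n\lambda^2K^{-1-u}\asymp n\rho^{D_2}\to0$.

*The term $D_4$.* Take the same $K$ and the same cell. The alternative has one layer of length 1 with masses $(\lambda/K,0)$. The null adds a layer with masses $(0,\lambda/K)$ and length $(K/\lambda)^{u_0}/\Lambda$. The expected number of added episodes that meet the sample is $\approx n(\lambda/K)^{1+u_0}\asymp n\rho^{D_4}\to0$. Here and for $D_1$, the alternatives are independent sequences.

In the remaining two constructions $\lambda\asymp\rho$, and the intensities are drawn independently across cells. Layer 1 has length $\ell_1=\lambda^{-u}/\Lambda$. Let $\pi\asymp\nu\lambda/\ell_1$ be the intensity that corresponds to mass $\lambda/K$ in this layer. Write $[z]$ for the point mass at $z$, put $\mathbf 1=(1,1)$, and define
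$$\mathsf Q_0=[(\pi/2,\pi/2)],\qquad\mathsf Q_1=\tfrac12[(\pi,0)]+\tfrac12[(0,\pi)] .$$
Let $\mathsf P_z$ be the law of two independent Poisson counts with intensities $z$. On $[0,1/2]^2$, the second derivatives of $\mathsf P_z$ in $z$ are bounded pointwise by $C\mathsf P_{\mathbf 1}$.

*The term $D_3$.* Use cell priors proportional to $\mathsf Q_0+\pi[\mathbf 1]$ and $\mathsf Q_1+\pi[\mathbf 1]$. The count laws differ pointwise by at most $C\pi^2\mathsf P_{\mathbf 1}$, and both dominate $c\pi\mathsf P_{\mathbf 1}$. The squared Hellinger distance over all cells is thus $\lesssim K\pi^3\approx(n\rho^{D_3})^3\to0$.

The expected total mass is $O(\lambda)$. Also $\ell_1/\nu\to0$, because $D_3-\kappa-u=1-\kappa/3>0$. By Markov's inequality, Lemma A.8 applies with probability $1-o(1)$.

*The term $D_5$.* We may assume that $D_5\ge\max(D_1,D_4)$. Put $\zeta=\lambda^\eta$ and $\mathfrak m=\lambda\pi/\zeta$. Then $\mathfrak m\approx\lambda^x$, where
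$$x=2+\kappa+u-D_5=D_5/(1+u_0)\ge1+q .$$
In particular, $\pi/\zeta\to0$. Let layers 2 and 3 have lengths $\ell_2=\mathfrak m^{-u}/\Lambda\ge\ell_1$ and $\ell_3=\mathfrak m^{-u_0}/\Lambda$. We claim that, for small $\eta$,

$$\ell_2/\nu\to0,\qquad n\mathfrak m\,\ell_1^2/\ell_2^3\to0,\qquad n\mathfrak m/\ell_3\to0 . \tag{A.7}$$

The exponents of $\lambda$ in these three quantities are
$$x(1+u_0-u)-\kappa-\eta,\qquad x(3u-u_0)-2u+\eta,\qquad \eta .$$
For the first, use $x=(2+\kappa+u)/(2+u_0)$ and $u\le u_0$ to obtain
$$x(1+u_0-u)\ge1+\kappa/(2+u_0)>1+\kappa/3\ge\kappa .$$
For the second, $D_5\ge D_1$ implies $u\ge1-\kappa/4$. Therefore
$$x\Big(3-\frac{u_0}u\Big)\ge\frac{2(1+\kappa)(8-3\kappa)}{(2+\kappa)(4-\kappa)}\ge2,$$
where the last inequality is equivalent to $\kappa\le3/2$. This proves (A.7).

Fix an integer $r\ge2$ with $K\zeta^r\to0$. To each point of the grid $\zeta\{0,\dots,r\}^2$, assign the integral of its Lagrange interpolation polynomial against $\mathsf Q_1-\mathsf Q_0$. These weights sum to zero. They are $O\{(\pi/\zeta)^2\}$, because $\mathsf Q_0$ and $\mathsf Q_1$ have the same mean.

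Let $\mathsf M_0$ and $\mathsf M_1$ be the positive and negative parts of this signed measure. They have a common total mass $p$ with $0<p\lesssim(\pi/\zeta)^2$. The measures $\mathsf Q_0+\mathsf M_0$ and $\mathsf Q_1+\mathsf M_1$ have equal moments up to degree $r$.

For layer 1 intensities $z$, let $z^*$ be the layer 2 intensities with the same masses and the two signs exchanged. On the grid, $|z^*|\lesssim\zeta\ell_1/\ell_2$. Put $p'=\nu\mathfrak m/\ell_2=o(1)$ and
$$\mathsf D=(p'/p)\,\mathsf M_1(dz)\otimes[\mathbf 1+z^*].$$
After division by $1+2p+p'$, the cell priors for layers 1 and 2 are

$$\begin{aligned}\text{null:}\quad&(\mathsf Q_0+\mathsf M_0)\otimes[0]+\mathsf M_1(dz)\otimes[2z^*]+\mathsf D,\\ \text{alternative:}\quad&\mathsf Q_1\otimes[0]+2\mathsf M_1(dz)\otimes[z^*]+\mathsf D.\end{aligned}$$

Under the alternative, layer 3 is empty. The signs balance except in the cells drawn from $\mathsf Q_1$, which form a fraction $1-o_P(1)$ of all cells. Under the null, let layer 3 cancel the imbalance in each cell, so that $m=0$.

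The expected total masses of the three layers are $O(\lambda)$, $O(\mathfrak m)$ and $O(\mathfrak m)$. The mass in any cell is $O(\lambda+\ell_2/\nu)/K$. Hence Lemma A.8 applies with probability $1-o(1)$, with exponent $a_0$ under the null and $a$ under the alternative. By (A.7), the probability that an episode of layer 3 meets the sample tends to zero.

Apart from the normalization, the count laws of layers 1 and 2 in one cell differ by
$$\int\mathsf P_z\otimes\mathsf P_0\ d(\mathsf Q_1+\mathsf M_1-\mathsf Q_0-\mathsf M_0)+\int\mathsf P_z\otimes(2\mathsf P_{z^*}-\mathsf P_0-\mathsf P_{2z^*})\,d\mathsf M_1 .$$
By Taylor expansion and moment matching, the first term has total variation $O(\zeta^r)$. The second is bounded pointwise by
$$C(\zeta\ell_1/\ell_2)^2\int\mathsf P_z\otimes\mathsf P_{\mathbf 1}\,d\mathsf M_1 .$$
Because of $\mathsf D$, both count laws dominate $c\,p'/p$ times this last integral.

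For nonnegative $y,y'$ with $y-y'=w_1+w_2$, we have $(\sqrt y-\sqrt{y'})^2\le2|w_1|+4w_2^2/(y+y')$. The squared Hellinger distance over all cells is therefore at most a constant times
$$K\zeta^r+K(\pi\ell_1/\ell_2)^4/p'\lesssim K\zeta^r+n\mathfrak m\,\ell_1^2/\ell_2^3\to0 .$$
Here we used $K\pi^2\ell_1\lesssim n\mathfrak m$ and $Kp'=n\mathfrak m/\ell_2$. Since $\eta$ can be arbitrarily small, the theorem follows. ∎

**Proof of Corollary 3.4.** (i) When $u_0=u$,
$$D_2-D_4=(1-u)(1-q)>0,\qquad D_5=1+u+\kappa\frac{1+u}{2+u}<D_3 .$$
Moreover, $D_2\le D_1$ is equivalent to $u\le(2+\kappa)/4$, and $D_3\le D_1$ is equivalent to $u\le1-\kappa/6$.

(ii) If $\kappa\le1$, then $\kappa/3\le q\le1/3$. This gives $D_3\le D_2$ and
$$D_5+\frac{D_5}{1+u_0}=2+\kappa+u\le D_3+\frac{D_4}{1+u_0}.$$
Hence $D_5\le\max(D_3,D_4)$, so $D=\max(D_1,D_2,D_4)$, which is (1.3). Taking $a\ge2$ shows that adaptation is free exactly when $D_4\le D_1$, that is, when
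$$u_0\le\frac14\Big(1+\kappa+\frac3{1+\kappa}\Big).$$
This is (3.2). Over all $\kappa>0$, the right side has minimum $\sqrt3/2$, attained at $\kappa=\sqrt3-1<1$.

(iii) For $a\ge2$ we have $D_2,D_3,D_5<D_1$. The claims follow from the last display and Theorems 3.2 and 3.3. ∎
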